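# Finding μ-Cliques in Time $2^{o(\Delta\log\Delta)}\cdot\mathrm{poly}(n)$ Is Equivalent to FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

A μ-clique is a graph of density at least μ. Komusiewicz and Sorge [Discrete Appl. Math., 2015] showed that, for fixed μ, a largest μ-clique in an $n$-vertex graph of maximum degree Δ can be found in $\Delta^{O(\Delta)}\cdot\mathrm{poly}(n)$ time, and likewise for the $h$-index. They asked whether single-exponential time is possible and whether there are polynomial Turing kernels.

For every fixed rational $0<\mu<1$, we prove that a deterministic $2^{o(\Delta\log\Delta)}\cdot\mathrm{poly}(n)$-time algorithm exists if and only if FPT = W[1], where little-$o$ is effective. The same equivalence holds for the $h$-index, and for solving Densest $k$-Subgraph on cubic graphs in $2^{o(k)}\cdot\mathrm{poly}(n)$ time. All three parameterized problems are WK[1]-complete. Hence they have polynomial Turing kernels only if every problem in WK[1] does.

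We also determine how the infimum of the constants α in running times $\Delta^{\alpha\Delta}\cdot\mathrm{poly}(n)$ depends on the density. Unconditionally, it equals $\kappa/(4\mu)$ for $\mu\le1/4$ and $\kappa(1/\sqrt\mu-1)$ for $\mu\ge1/4$. Here $\kappa\in[0,1]$ is the corresponding constant for Densest $k$-Subgraph with $\Delta\le k$. An analogous formula holds for the $h$-index. We do not determine whether κ is positive.

*Keywords:* quasi-cliques, bounded-degree graphs, running time lower bounds, Turing kernelization

## 1. Introduction

Cliques are easy to find in graphs of small maximum degree Δ. Every clique lies in a closed neighborhood, so it suffices to solve $n$ instances with at most $\Delta+1$ vertices each. This gives both a $2^{O(\Delta)}\cdot n$-time algorithm and a polynomial Turing kernel. We ask whether either survives when a constant fraction of the edges may be missing.

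Let $e(S)$ be the number of edges with both ends in a vertex set $S$. For a fixed rational number $0<\mu<1$, we call $S$ a *μ-clique* if $e(S)\ge\mu\binom{|S|}2$.

> **μ-Clique**
> Input: A graph $G$ and an integer $k$.
> Question: Does $G$ have a μ-clique with at least $k$ vertices?

> **Densest $k$-Subgraph**
> Input: A graph $G$ and integers $k$ and τ.
> Question: Does $G$ have a set $S$ of exactly $k$ vertices with $e(S)\ge\tau$?

Komusiewicz and Sorge [11] designed a framework that enumerates connected subgraphs and combines them by dynamic programming. It solves Densest $k$-Subgraph in $(O(\Delta))^k\cdot\mathrm{poly}(n)$ time. For μ-Clique, it gives the exponential factors $(O(\Delta))^{\Delta/\mu}$ and $(O(h))^{2h/\mu}$, where $h$ is the $h$-index. Their outlook asks whether the first factor can be lowered to $2^{O(\Delta/\mu)}$, and whether μ-Clique has polynomial Turing kernels. For the parameters Δ and $h$, we give negative answers under standard assumptions.

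*Related Work.* Other algorithms for Densest $k$-Subgraph in graphs of bounded degree are due to Cai, Chan, and Chan [4], Bonnet et al. [3], and Shachnai and Zehavi [16]. The problem is NP-hard for maximum degree three [6], and also when the solution needs an average degree only slightly above two [8]. Koana et al. [9] study its many-one kernels in sparse graphs.

The closest lower bounds are in [11]. There it is shown that μ-Clique has no $2^{o(\Delta)}\cdot\mathrm{poly}(n)$-time algorithm under the exponential-time hypothesis (ETH), and no polynomial many-one kernel for Δ unless NP ⊆ coNP/poly. Neither statement separates μ-Clique from Clique. A $\Delta^{o(k)}$ lower bound under the ETH is also noted there, but it comes from graphs of unrestricted degree.

Two preprints of October 2026 report refutations of the ETH; see Molter [14] for an account. We use the weaker assumption FPT ≠ W[1]. Obtaining running time bounds from it by allowing a logarithmic factor in the parameter goes back to Cai and Juedes [5], and has recently been done for many other problems [12, 14]. Koana and Kumabe [10] prove that the resulting bounds for problems such as Set Cover and Steiner Tree are *equivalent* to FPT ≠ W[1]. Lampis and Vasilakis [13] prove similar equivalences for the class XNLP. Our first two theorems follow this program. For Turing kernels we use the class WK[1] of Hermelin et al. [7], whose complete problems are conjectured to have no polynomial Turing kernels.

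*Our Results.* Table 1 lists three running times, each of which is achievable if and only if FPT = W[1]. Thus, if FPT ≠ W[1], then the corresponding exponents in [11] are optimal up to constant factors, and no weaker assumption suffices for this conclusion. The lower bounds hold for μ arbitrarily close to one, and also when the μ-clique must be connected.

**Table 1.** Polynomial factors are omitted, and $0<\mu<1$ is fixed.

| problem, parameter | upper bound [11] | achievable iff FPT = W[1] | Turing kernelization |
|---|---|---|---|
| cubic Densest $k$-Subgraph, $k$ | $2^{O(k)}$ | $2^{o(k)}$ (Theorem 1) | WK[1]-complete (Theorem 4) |
| μ-Clique, Δ | $2^{O(\Delta\log\Delta)}$ | $2^{o(\Delta\log\Delta)}$ (Theorem 2) | WK[1]-complete (Theorem 4) |
| μ-Clique, $h$ | $2^{O(h\log h)}$ | $2^{o(h\log h)}$ (Theorem 2) | WK[1]-complete (Theorem 4) |

We then turn to the constants in the exponents. Define

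$$
f_\Delta(\mu):=\begin{cases}1/(4\mu)&\text{if }\mu\le 1/4,\\ 1/\sqrt\mu-1&\text{if }\mu\ge1/4,\end{cases}
\qquad
f_h(\mu):=\frac{\sqrt{1-\mu}}{1-\sqrt{1-\mu}}.
$$

For $\pi\in\{\Delta,h\}$, the infimum of all α for which μ-Clique can be solved in $\pi^{\alpha\pi}\cdot\mathrm{poly}(n)$ time is exactly $\kappa_\pi f_\pi(\mu)$, where $\kappa_\pi\in[0,1]$ does not depend on μ (Theorem 3). We cannot exclude that $\kappa_\pi=0$, since the degree of the polynomial may grow as α shrinks. For every fixed degree, we obtain a lower bound of the same shape with a positive factor, under a nonuniform version of FPT ≠ W[1] (Corollary 1).

In our hard instances, the solution consists of a dense core and a sparse tail. The core supplies the density, and the tail encodes a clique in a much larger graph. The number $f_\pi(\mu)\cdot\pi$ is, asymptotically, the largest size that such a tail can have.

## 2. Preliminaries

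Graphs are simple and undirected, and $n$ is the number of vertices. A vertex set is *connected* if it induces a connected graph. We write $N[S]$ for the closed neighborhood of $S$, $\partial(S)$ for the number of edges leaving $S$, and $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$. The *$h$-index* is the largest $h$ such that at least $h$ vertices have degree at least $h$. Thus $h\le\Delta$, and for $p\ge h$ at most $p$ vertices have degree above $p$. Logarithms are binary.

A *weighted instance* $(G,w,k,\tau)$ has nonnegative integer vertex weights $w$, given in unary. It asks for a set $S$ of $k$ vertices with $\phi(S):=e(S)+w(S)\ge\tau$.

All algorithms are deterministic; those of [11] can be derandomized at the cost of a factor $2^{O(k)}\log n$. As in [13, 14], little-$o$ is *effective*: a function is $o(g(x))$ if it is eventually at most $g(x)/\iota(x)$ for a computable, nondecreasing, unbounded function ι.

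**Fact 1** ([11, Section 2 and Lemma 4]). *Every μ-clique with more than $k$ vertices contains one with exactly $k$ vertices. In a graph of $h$-index $h$, every μ-clique has at most $2h/\mu+1$ vertices.*

Hence μ-Clique is the case $\tau=\lceil\mu\binom k2\rceil$ of Densest $k$-Subgraph, and we may assume $k\le2h/\mu+1$.

**Fact 2** ([2], [11, Theorems 1 and 2]). *If all degrees are at most $\Delta\ge2$, then each vertex lies in at most $(3\Delta)^{i-1}$ connected sets of size $i$. These sets can be listed in $(3\Delta)^i\cdot\mathrm{poly}(n)$ time.*

An instance $(G_0,s)$ of Clique asks for $s$ pairwise adjacent vertices in an $N$-vertex graph $G_0$. We have FPT = W[1] if and only if Clique can be solved in $\Phi(s)\cdot\mathrm{poly}(N)$ time for a computable function Φ.

Call an instance *normalized* if $s\ge4$, $N\ge s^2$, and some vertex $z$ is adjacent to all others. Any instance with $1\le s\le N$ can be normalized: add $(s+3)^2$ isolated vertices, then add three universal vertices, and increase $s$ by three. The next lemma is standard [5, 14].

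**Lemma 1.** *Let $g(p)$ be $p$ or $p\log p$. Suppose that normalized Clique reduces in polynomial time to a problem whose parameter $p$ satisfies $g(p)\le Cs^4\log N$ for a constant $C$. If that problem can be solved in $2^{o(g(p))}\cdot\mathrm{poly}(n)$ time, then FPT = W[1].*

*Proof.* If $\iota(p)\ge Cs^4$, then the exponential factor is $O(N)$. Otherwise, $p$ is bounded by a computable function of $s$. □

## 3. Densest $k$-Subgraph in Graphs of Bounded Degree

This section proves the following equivalence.

**Theorem 1.** *The following statements are equivalent.*

1. *FPT = W[1].*
2. *Densest $k$-Subgraph can be solved in $\Delta^{o(k)}\cdot\mathrm{poly}(n)$ time on graphs of maximum degree $\Delta\ge2$.*
3. *Densest $k$-Subgraph can be solved in $2^{o(k)}\cdot\mathrm{poly}(n)$ time on cubic graphs.*

In a cubic graph, $a\cdot e(S)+b\cdot\partial(S)=(a-2b)e(S)+3b|S|$. Statement 3 can therefore be made equally about any fixed-cardinality graph partitioning problem with $a>2b$, as considered in [11, Section 3.3].

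### 3.1. Stretching a Clique Instance

We reduce degrees by replacing vertices with trees. On its own, this may create short cycles that a solution could exploit. We therefore also replace edges by long paths, a familiar device in hardness proofs for this problem [6, 8]. The paths are so long that a solution can afford only $\binom s2$ of them.

**Lemma 2.** *Let $(G_0,s)$ be normalized, let $b\ge2$ and $r\ge s^4\lceil\log_bN\rceil$ be integers, and let $\tau:=r+\binom s2-s$. In $\mathrm{poly}(N,b,r)$ time one can construct a connected graph $F$ with more than $r$ vertices and maximum degree at most $b+1$, and a vertex $z^*$ of degree $b$, such that:*

*(i) if $G_0$ has an $s$-clique, then $F$ has a connected set $X\ni z^*$ of size $r$ with $e(X)\ge\tau$;*

*(ii) if $F$ has a set $X$ of size $r$ with $e(X)\ge\tau$, then $G_0$ has an $s$-clique.*

*Proof.* Put $m:=\binom s2$, $L:=\lceil\log_bN\rceil$, and $M:=\lfloor r/(m+1)\rfloor+1$. Since $m+1\le s^2/2$, we have

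$$
(m+1)M>r\qquad\text{and}\qquad r-mM\ \ge\ \frac r{m+1}-m\ \ge\ s^2L. \tag{1}
$$

For each vertex $v$ of $G_0$, take a complete $b$-ary tree $T_v$ of depth $L$. It has at least $N$ leaves and at most $2bN$ vertices. For each edge $uv$, join a leaf of $T_u$ to a leaf of $T_v$ by a path $P_{uv}$ with $M$ new inner vertices. Use each leaf at most once. Let $z^*$ be the root of $T_z$. The graph $G_0$ is connected and has more than $m$ edges, so $F$ is connected and has more than $r$ vertices.

We call $e(X)-|X|$ the *excess* of a set $X$.

(i): Choose an $s$-clique containing $z$. For each of its edges $uv$, take $P_{uv}$ together with the paths from its ends to the roots of $T_u$ and $T_v$. The resulting set is connected and has at most $mM+s+s(s-1)L\le r$ vertices by (1). It consists of $s$ subtrees joined by $m$ paths, so its excess is $m-s$. Add neighboring vertices one at a time until the size is $r$. No addition lowers the excess.

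(ii): The excess of $X$ is at least $m-s>0$. Repeatedly delete a vertex with at most one neighbor in the current set. This does not lower the excess, so a nonempty set $Y$ remains. If $Y$ contains an inner vertex of $P_{uv}$, then it contains the whole path including its ends.

Let $E'$ be the set of these edges $uv$, and let $U$ be the set of all $v$ such that $Y$ meets $T_v$. Each such path contributes $1$ to the excess, and each nonempty subforest contributes at most $-1$. Thus

$$
m-s\le|E'|-|U|.
$$

By (1) we have $|E'|\le m$, and hence $|U|\le s$. We also have $|E'|\le\binom{|U|}2$, which gives $|U|(|U|-3)\ge s(s-3)$. As $s\ge4$, this forces $|U|=s$. Then $|E'|=m$, so $U$ is a clique. □

### 3.2. Making the Graph Cubic

To fill up the degrees, we need a gadget that is never worth entering. In Appendix A we construct, in $\mathrm{poly}(r)$ time, a graph $Q$ with one vertex of degree two and all others of degree three, such that

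$$
\partial_Q(Y)\ge|Y|/3+1\qquad\text{whenever }1\le|Y|\le3r. \tag{2}
$$

**Lemma 3.** *Let $F$ be a connected, non-cubic graph with maximum degree at most three and at least $r$ vertices, and let $\tau>r\ge1$. In polynomial time one can construct a cubic graph $G$ such that $(F,r,\tau)$ and $(G,3r,3r+\tau)$ are equivalent.*

*Proof.* Replace each vertex of $F$ by a triangle, attaching its incident edges to distinct corners. Join each unused corner to the degree-two vertex of its own copy of $Q$.

⇒: Take the triangles of the vertices of a solution.

⇐: Let $|S|=3r$ and $e(S)\ge3r+\tau$. Then $\partial(S)=9r-2e(S)\le3r-2\tau$. We modify $S$ in two stages.

First, remove each nonempty intersection $Y$ of $S$ with a copy of $Q$. Only one edge leaves that copy, so by (2) this lowers $\partial(S)$ by at least $|Y|/3$. Second, process the triangles one by one. If $S$ contains exactly one corner, remove it. If it contains exactly two, add the third. Either change lowers $\partial(S)$ by at least one.

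The final set is the union of the triangles of some $X\subseteq V(F)$, and $\psi(X):=3|X|-2e_F(X)$ edges leave it. We changed at least $3\,\big||X|-r\big|$ vertices and gained at least $1/3$ per vertex. Hence

$$
\psi(X)+\big||X|-r\big|\le3r-2\tau<r .
$$

In particular, $X\ne\emptyset$. Adding a neighbor of $X$ raises ψ by at most one. So does removing a vertex with at most two neighbors in $X$, and such a vertex exists because $F$ is connected and not cubic. After $\big||X|-r\big|$ such steps we reach a set $X'$ of size $r$ with $\psi(X')\le3r-2\tau$. That is, $e_F(X')\ge\tau$. □

### 3.3. Assembling a Solution from Few Pieces

For the converse direction, we cut a solution into few pieces and find them with a Clique algorithm. The difficulty lies in solutions with many small components. Color coding, which handles them in [11], costs a factor $2^{\Theta(k)}$, and this is too much for cubic graphs. We use an exchange argument instead.

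**Lemma 4.** *Let $(G,w,k,\tau)$ be a weighted instance with degrees at most $\Delta\ge2$ and weights at most $W$, and let $1\le t\le k\le n$. In time $\big((n+W)(\Delta t)^{k/t}\big)^{O(1)}$ one can construct an equivalent instance of Clique with $s=\binom{3t+2}2$.*

*Proof.* Let $q:=\lceil k/t\rceil\le2k/t$. Call a connected set *small* if it has at most $q$ vertices. For each $i\le q$, put on a *short list* the $k(4\Delta)^i$ connected sets of size $i$ with the largest values of φ, or all of them if there are fewer.

We claim that some optimal set $S$ has all its small components on the short list. Suppose that a component $C$ of size $i\le q$ is missing. By Fact 2, at most $k(\Delta+1)(3\Delta)^{i-1}<k(4\Delta)^i$ connected sets of size $i$ meet $N[S]$. So some listed set $C'$ of size $i$ avoids $N[S]$, and $\phi(C')\ge\phi(C)$. Replacing $C$ by $C'$ preserves optimality and leaves the other components unchanged. Repeating this proves the claim.

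A *piece* is either a subset of the vertices of a walk with at most $q$ vertices, or the union of a family of listed sets whose sizes sum to at most $2q$. There are at most $qn(2\Delta)^q$ pieces of the first kind. With $\xi:=1/(8\Delta t)$, the number of families of the second kind is at most

$$
\xi^{-2q}\prod_{i=1}^q(1+\xi^i)^{k(4\Delta)^i}\ \le\ \xi^{-2q}\exp\Big(k\sum_{i\ge1}(2t)^{-i}\Big)\ \le\ (8\Delta t)^{2q}\exp(q).
$$

Thus all pieces can be listed by backtracking within the claimed time.

The set $S$ is a disjoint union of $3t+1$ pieces, some possibly empty. Indeed, a component with $x>q$ vertices is covered by a walk with $2x-1$ vertices around a spanning tree. Cutting this walk partitions the component into at most $3x/q$ pieces. The small components can be grouped greedily into pieces such that all but one have at least $q$ vertices. Altogether, this uses at most $3k/q+1\le3t+1$ pieces.

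It remains to decide whether there are disjoint pieces $A_1,\dots,A_{3t+1}$ with

$$
\sum_i|A_i|=k\qquad\text{and}\qquad\sum_i\phi(A_i)+\sum_{i<j}e(A_i,A_j)\ge\tau. \tag{3}
$$

Create one vertex class for each pair $i\le j$, and order the classes arbitrarily. A vertex of class $(i,j)$ specifies $A_i$ and $A_j$, which must be disjoint if $i<j$. It also specifies an incoming and an outgoing counter from $\{0,\dots,k\}\times\{0,\dots,k^2+kW\}$. The outgoing counter must exceed the incoming one by $(|A_i|,\phi(A_i))$ if $i=j$, and by $(0,e(A_i,A_j))$ otherwise. In the first class, the incoming counter is $(0,0)$. In the last class, the outgoing counter is $(k,\tau')$ for some $\tau'\ge\tau$.

Join vertices of different classes if they agree on every piece whose index they share and, for consecutive classes, on the counter passed between them. The cliques of size $\binom{3t+2}2$ correspond exactly to the solutions of (3). □

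*Proof of Theorem 1.* 1 ⇒ 2: Suppose that Clique can be solved in $\Phi(s)\cdot\mathrm{poly}(N)$ time. Spend $k$ steps on evaluating $\Phi\big(\binom{3t+2}2\big)$ for $t=1,2,\dots$. Let $t$ be the largest index for which a value of at most $k$ was obtained, or $t=1$ if there is none. As a function of $k$, this is computable, nondecreasing, and unbounded. By Lemma 4, even weighted instances can now be solved in time

$$
\Delta^{O(k\log(2t)/t)}\cdot\mathrm{poly}(n,W)=\Delta^{o(k)}\cdot\mathrm{poly}(n,W). \tag{4}
$$

2 ⇒ 3: This is the case $\Delta=3$.

3 ⇒ 1: Apply Lemma 2 with $b=2$ and $r=s^4\lceil\log N\rceil$, and then Lemma 3. The resulting cubic instance has $k=3r$, so Lemma 1 applies. □

## 4. Application to μ-Clique

Throughout this section, π stands for one of the parameters Δ and $h$.

**Theorem 2.** *Fix a rational number $0<\mu<1$ and $\pi\in\{\Delta,h\}$. Then μ-Clique can be solved in $2^{o(\pi\log\pi)}\cdot\mathrm{poly}(n)$ time if and only if FPT = W[1]. The "only if" part also holds for finding connected μ-cliques with $k$ vertices.*

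In particular, there is no $2^{O(\Delta/\mu)}\cdot\mathrm{poly}(n)$-time algorithm unless FPT = W[1].

### 4.1. Adding a Dense Core

Adjusting the density by a gadget that every solution can be assumed to contain is an idea from [11, Section 5]. We need a gadget that also simulates weights and keeps π as small as possible.

**Definition 1.** *A weighted instance is λ-light for $h$ if all degrees and weights are at most λ. It is λ-light for Δ if, in addition, the total weight is at most $\lambda^2$.*

The core will occupy a fraction θ of the solution. We call a rational number θ *admissible* for μ and π, and define $\rho_\pi$, as follows:

- for $\pi=\Delta$, we require $\sqrt\mu<\theta<1$ and put $\rho_\Delta:=\mu/\theta$;
- for $\pi=h$, we require $1-\sqrt{1-\mu}<\theta<\sqrt\mu$ and put $\rho_h:=\theta$.

Both intervals are nonempty. Letting θ approach $\max\{1/2,\sqrt\mu\}$ and $1-\sqrt{1-\mu}$, respectively, shows that

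$$
f_\pi(\mu)=\sup_{\theta\text{ admissible}}\frac{1-\theta}{\rho_\pi}. \tag{5}
$$

**Lemma 5.** *Fix μ, π, an admissible θ, and $\eta>0$. There are $\varepsilon>0$ and $k_0$ with the following property. Given $k\ge k_0$ and a weighted instance $(F,w,r,\tau)$ that is $\varepsilon k$-light for π and has $r\le(1-\theta)k$, one can construct in time polynomial in $|V(F)|+k$ an equivalent instance $(G,k)$ of μ-Clique with*

$$\pi(G)\le(\rho_\pi+\eta)k.$$

*If the weighted instance has a connected solution containing a vertex of positive weight, then $G$ has a connected μ-clique with $k$ vertices.*

*Proof.* All estimates below hold when ε is sufficiently small and $k_0$ is then sufficiently large. Put $x:=\lceil\theta k\rceil$ and $\lambda:=3\varepsilon k$.

We first arrange that $r=k-x$. Add $k-x-r$ isolated vertices of weight $\lfloor2\varepsilon k\rfloor$, and raise $r$ by their number and τ by their total weight. Exchanging an old vertex for a new one never lowers φ, so this preserves the answer. Now all degrees and weights are at most λ. For $\pi=\Delta$, the total weight is at most $\lambda k$. Since every $r$-set has $0\le\phi\le\frac32\lambda k$, we may assume $0\le\tau\le2\lambda k$.

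Let $T:=\lceil\mu\binom k2\rceil$, and let $a$ be the least nonnegative integer with

$$
y:=T-\tau-ar\le\binom x2 .
$$

The core $H$ has vertex set $\mathbb Z_x$. Its edges are the first $y$ vertex pairs in order of increasing cyclic distance. All its degrees are within two of $2y/x$; let $d$ be the smallest. The estimates below give $y\ge x$, so $H$ is connected. To obtain $G$, join each vertex $v$ of $F$ to $a+w(v)$ core vertices, assigning them in round-robin order.

*The case $\pi=\Delta$.* Since $\theta^2>\mu$, we have $a=0$ and $y\ge(\mu/2-7\varepsilon)k^2$. Hence $d\ge4\lambda$. In $G$, the vertices of $F$ have degree at most $2\lambda$. The core vertices have degree at most

$$2T/x+\lambda k/x+3\le(\mu/\theta+\eta)k.$$

*The case $\pi=h$.* Since $\theta^2<\mu$, we have $a\ge1$ and thus $y>\binom x2-r$. Hence $d\ge x-3-2/\theta\ge x-\lambda$. Admissibility also gives $\frac{\mu-\theta^2}{2(1-\theta)}<\theta$, and so

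$$
a\le\frac{T-\binom x2}r+1=\Big(\frac{\mu-\theta^2}{2(1-\theta)}+o(1)\Big)k\le x-5\lambda .
$$

Therefore only the $x$ core vertices can have degree above $x$, and $h(G)\le x\le(\theta+\eta)k$.

Next we show that some densest $k$-set contains the core. Let $S$ be a $k$-set that misses $i$ core vertices, and thus contains $r+i$ vertices of $F$. Replace any $i$ of the latter by the missing core vertices. This loses at most

$$i\,(\lambda+\min\{a+\lambda,\ x-i\})$$

edges, and it gains every edge of $H$ incident with a missing vertex.

For $\pi=\Delta$, the loss is at most $2i\lambda$ and the gain is at least $id/2\ge2i\lambda$. For $\pi=h$, we bound the minimum by the average and find that the loss is at most $i(x-\lambda-i/2)$. The gain is at least $id-\binom i2\ge i(x-\lambda-i/2)$. In both cases, the number of edges does not decrease.

Finally, for every $r$-set $X\subseteq V(F)$ we have

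$$
e_G(V(H)\cup X)=y+ar+\phi(X)=T+\phi(X)-\tau .
$$

Together with Fact 1, this proves the equivalence. The statement on connectedness holds because $H$ is connected and every vertex of positive weight, including each padding vertex, has a neighbor in $H$. □

### 4.2. Parameterization by Maximum Degree and by $h$-index

The core has degree $\Theta(r)$ in any case. We can therefore afford trees of arity $\sqrt r$ in Lemma 2, which shortens the solution by a factor of order $\log r$.

**Lemma 6.** *Fix μ and π. There is a polynomial-time reduction from normalized Clique to μ-Clique whose output satisfies*

$$
f_\pi(\mu)\cdot\pi\log\pi\le32s^4\log N+C_\mu
$$

*for a constant $C_\mu$. Yes-instances are mapped to instances with a connected solution of size $k$. The degree of the polynomial does not depend on μ.*

*Proof.* Write $f:=f_\pi(\mu)$. By (5), we can fix an admissible θ and $\eta>0$ with $\rho_\pi+\eta<2(1-\theta)/f$. Let $r_\mu\ge2/f$ be a sufficiently large integer constant. Let $r$ be the least integer such that

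$$
r\ge r_\mu,\qquad r\ge2s^4,\qquad r\log r\ge4s^4\log N .
$$

By minimality and $N\ge s^2$, either $r=r_\mu$ or $r\log r\le8s^4\log N$. For $b:=\lceil\sqrt r\rceil$ we have

$$s^4\lceil\log_bN\rceil\le s^4+\frac{2s^4\log N}{\log r}\le r.$$

So Lemma 2 yields $F$, $z^*$, and τ. Give $z^*$ weight one and all other vertices weight zero. Then $(F,w,r,\tau+1)$ is equivalent to $(G_0,s)$, and a yes-instance has a connected solution containing $z^*$.

Put $k:=\lceil r/(1-\theta)\rceil$. If $r_\mu$ is large enough, then $k\ge k_0$ and the instance is $\varepsilon k$-light, so Lemma 5 applies. Its output has $\pi\le2r/f\le r^2$. Thus $f\pi\log\pi\le4r\log r$. □

*Proof of Theorem 2.* ⇒: Combine Lemmas 1 and 6. This covers the connected variant as well.

⇐: As $h\le\Delta$, it suffices to treat $\pi=h$. Following [11, Section 4.3], let $B$ be the set of vertices of degree above $h$, and try all of the at most $2^h$ choices for $S\cap B$. Each choice leaves a weighted instance on $G-B$, where the weight of a vertex is its number of neighbors in $S\cap B$. Degrees are at most $h$, and the solution size is at most $2h/\mu+1$. By (4), the total time is $2^h\cdot h^{o(h)}\cdot\mathrm{poly}(n)$. □

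Lemma 6 also yields a bound that is uniform in the density.

**Corollary 1.** *Assume that there is no constant γ such that, for every fixed $s$, cliques of size $s$ can be detected in $O(N^\gamma)$ time. Then for every $c$ there is a $\beta>0$ such that, for all rational $0<\mu<1$ and both choices of π, μ-Clique cannot be solved in $O(\pi^{\beta f_\pi(\mu)\pi}\cdot n^c)$ time.*

*Proof.* Suppose that the conclusion fails for some $c$. Given $s$, choose μ and π that admit such an algorithm with $\beta=1/(32s^4)$. On the instances of Lemma 6, its exponential factor is $O(N)$. So $s$-cliques can be detected in polynomial time, with a degree that depends only on $c$. □

### 4.3. The Exact Dependence on the Density

We now show that the functions $f_\pi$ reflect the problem itself and cannot be improved by a better gadget.

Let $\alpha_\pi(\mu)$ be the infimum of all $\alpha\ge0$ such that μ-Clique can be solved in $\pi^{\alpha\pi}\cdot\mathrm{poly}(n)$ time. Let $\kappa_\pi$ be the infimum of all $\kappa\ge0$ such that Densest $k$-Subgraph can be solved in $k^{\kappa k}\cdot\mathrm{poly}(n)$ time on instances with $\pi\le k$. The algorithms of [11] give $\kappa_\Delta\le\kappa_h\le1$.

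**Theorem 3.** *For every rational number $0<\mu<1$ and $\pi\in\{\Delta,h\}$, we have $\alpha_\pi(\mu)=\kappa_\pi\cdot f_\pi(\mu)$.*

The proof reverses Lemma 5: we remove the dense part of an unknown solution and are left with a light instance. In the next two lemmas, $p$ is an integer with $\pi(G)\le p\le n$, and $B$ is the set of vertices of degree above $p$. Thus $|B|\le p$, and $B=\emptyset$ if $\pi=\Delta$. A vertex of $S\setminus B$ is *ε-thin in $S$* if it has at most $\varepsilon p$ neighbors in $S\setminus B$.

**Lemma 7.** *Fix $K\ge1$ and $0<\varepsilon<1$. Given $(G,k,\tau)$ and $p$ with $k\le Kp$, one can compute in $p^{o(p)}\cdot\mathrm{poly}(n)$ time a list of weighted instances on induced subgraphs of $G$, each $\varepsilon p$-light for π, such that:*

*(i) if the list contains a yes-instance, then $(G,k,\tau)$ is a yes-instance;*

*(ii) if $(G,k,\tau)$ is a yes-instance, then it has a solution $S$ such that the list contains a yes-instance whose solution size is at most the number of ε-thin vertices in $S$.*

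*Proof.* Every listed instance is given by disjoint sets $Y',U\subseteq V(G)$ and an integer $a\ge0$. Its graph is $G[U]$, its weights are $w(v):=|N(v)\cap Y'|-a$, its solution size is $r:=k-|Y'|$, and its target is $\tau-e(Y')-ar$. We list it only if $r$ and all weights are nonnegative and it is $\varepsilon p$-light for π. Adding $Y'$ to a solution proves (i).

For (ii), let $S$ be a $k$-set with the most edges. We describe a sequence of guesses that leads to a suitable instance; the algorithm tries all of them. Put $\delta:=\varepsilon^2/(2K)$ and $S_0:=S\setminus B$.

*Step 1: vertices with many neighbors in $S_0$.* Let $Y_0$ be the set of vertices of $S_0$ with at least $\delta p$ neighbors in $S_0$. Choose a maximal subset $Z_1\subseteq Y_0$ whose members have pairwise disjoint neighborhoods in $S_0$. Then $|Z_1|\le K/\delta$, and all of $Y_0$ is within distance two of $Z_1$ in $G-B$.

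By averaging, for each subset of $Y_0$ some vertex of $S_0$ is adjacent to at least a $\delta/K$ fraction of it. Choosing such vertices greedily gives a set $Z_2\subseteq S_0$ of size $O(\log p)$ in which every vertex of $Y_0$ has a neighbor. All of $Z_2$ is within distance three of $Z_1$ in $G-B$.

There are $\mathrm{poly}(n)$ choices for $Z_1$, and then $p^{O(\log p)}$ choices for $Z_2$. After that, $Y_0$ is a set of at most $Kp$ vertices among $O(p\log p)$ candidates, which leaves $(\log p)^{O(p)}$ choices. We also guess $S\cap B$. Put $Y:=Y_0\cup(S\cap B)$ and $X:=S\setminus Y$. Every vertex of $X$ has fewer than $\delta p$ neighbors in $S_0$, and so is ε-thin. If $X=\emptyset$, we finish with $Y':=Y$, $U:=\emptyset$, and $a:=0$.

*Step 2: making the weights small.* Guess $a:=\min_{v\in X}|N(v)\cap Y|$. A vertex attaining this minimum has fewer than $a+\delta p$ neighbors in $S$. Every vertex with at least $a+\delta p$ neighbors in $Y$ therefore belongs to $S$, since otherwise an exchange would improve $S$. Add all these vertices to $Y$ to obtain $Y'$, and put $X':=S\setminus Y'$. Then $X'\subseteq X$, and $0\le w(v)\le2\delta p$ for all $v\in X'$.

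*Step 3: making the degrees small.* We use a variant of random separation [4] that discards most neighbors of the solution rather than all of them. Let $C:=5K^2/\delta^2$, and let $R$ be a power of two with $Cp\le R<2Cp$. Draw a coloring $\chi\colon V(G)\to\{1,\dots,R\}$ from a 4-wise independent uniform family. Polynomials of degree at most three over a field of characteristic two provide such a family of size $\mathrm{poly}(n)$.

For $v\in S_0$, let $J_v$ count the pairs $(u,u')\in(N(v)\setminus S)\times X'$ with $\chi(u)=\chi(u')$. This is a sum of pairwise independent indicators, so its mean and variance are at most $pk/R\le Kp/C\le\delta p/2$. By Chebyshev's inequality,

$$
\Pr[J_v>\delta p\text{ for some }v\in S_0]\ \le\ Kp\cdot\frac{Kp/C}{(\delta p/2)^2}=\frac45 .
$$

Guess a coloring with $J_v\le\delta p$ for all $v\in S_0$. Also guess the set $\chi(X')$, for which there are $2^{O(p)}$ choices.

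Let $U_0$ consist of the vertices $v\notin B\cup Y'$ with $\chi(v)\in\chi(X')$ and $0\le w(v)\le2\delta p$. Let $U$ consist of the vertices of $U_0$ with at most $2\delta p$ neighbors in $U_0$. A vertex of $X'$ has at most $\delta p$ neighbors in each of $U_0\cap S$ and $U_0\setminus S$. Hence $X'\subseteq U$, and $X'$ solves the resulting instance.

All degrees and weights are at most $2\delta p\le\varepsilon p$. If $\pi=\Delta$, then $S_0=S$, and the total weight is at most

$$e(X',Y')+e(U\setminus S,Y')\le2k\delta p\le\varepsilon^2p^2.$$

So the instance is on the list. □

**Lemma 8.** *Fix μ and $\eta>0$. If ε is sufficiently small and $p$ is sufficiently large, then every μ-clique $S$ in $G$ has at most $(f_\pi(\mu)+\eta)p$ vertices that are ε-thin in $S$.*

*Proof.* Let $k:=|S|$, and let $r$ be the number of ε-thin vertices. By Fact 1, $k\le Kp$ for $K:=2/\mu+1$.

Let $\pi=\Delta$, and put $x:=k-r$. Counting edges gives $\mu k(k-1)\le x\min\{x,p\}+2r\varepsilon p$. For large $p$, this implies $\mu k^2\le x\min\{x,p\}+3K\varepsilon p^2$. Therefore

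$$
r=k-x\le\Big(\sqrt{x\min\{x,p\}/\mu}-x\Big)+p\sqrt{3K\varepsilon/\mu}.
$$

The term in parentheses is increasing for $x\le p$ and concave for $x\ge p$. It is largest at $x=\max\{p,\,p/(4\mu)\}$, where it equals $f_\Delta(\mu)p$.

Let $\pi=h$, and put $\sigma:=\sqrt{1-\mu}$. At most $\sigma^2k^2/2$ pairs in $S$ are nonadjacent. If $k>p$, then at least $k-p$ vertices of $S$ have degree at most $p$, and so

$$e(S)\le\binom p2+(k-p)p=\binom k2-\binom{k-p}2.$$

Thus $k-p-1\le\sigma k$, which also holds if $k\le p$. The thin vertices form at least $r(r-1-\varepsilon p)/2$ nonadjacent pairs, so $r-1-\varepsilon p\le\sigma k$. Together, these bounds give

$$r\le\frac{\sigma}{1-\sigma}(p+1)+\varepsilon p+1.\qquad\square$$

*Proof of Theorem 3.* Write $f:=f_\pi(\mu)$, and fix a rational number $0<\eta<1/2$. In both directions, instances with bounded $p$ are solved by brute force in polynomial time.

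"≥": Suppose that μ-Clique can be solved in $\pi^{\alpha\pi}\cdot\mathrm{poly}(n)$ time. Consider a Densest $k$-Subgraph instance with $\pi\le k$, and put $p:=k$. By (5), we can fix θ so that Lemma 5, applied with solution size $\lceil p/(1-\theta)\rceil$ and a small enough error term, produces graphs with $\pi\le(1/f+\eta)p$. Let ε be the constant it requires.

Apply Lemma 7 with $K=1$ and this ε, and convert each listed instance by Lemma 5. Solving all the resulting instances takes $p^{(\alpha(1/f+\eta)+o(1))p}\cdot\mathrm{poly}(n)$ time. Letting η tend to zero gives $\kappa_\pi\le\alpha/f$.

"≤": Suppose that Densest $k$-Subgraph with $\pi\le k$ can be solved in $k^{\kappa k}\cdot\mathrm{poly}(n)$ time. Given a μ-Clique instance, apply Lemma 7 with $p:=\pi(G)$, $K:=2/\mu+1$, and a small constant ε. By Lemma 8, we may discard all listed instances with $r>(f+\eta)p$.

We remove the weights by Lemma 5, using $\theta:=\eta$, an auxiliary density $\mu'$, and the solution size

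$$k':=\lceil(f+\eta)p/(1-\eta)\rceil.$$

For $\pi=\Delta$ we take $\mu':=\eta^2/2$, and for $\pi=h$ we take $\mu':=\eta$. Then θ is admissible for $\mu'$. Since $k'\ge fp$, the listed instances are light enough if ε is small. The outputs are Densest $k'$-Subgraph instances with $\pi\le2\eta k'\le k'$. The total time is

$$p^{(\kappa(f+\eta)/(1-\eta)+o(1))p}\cdot\mathrm{poly}(n).$$

Letting η tend to zero gives $\alpha_\pi(\mu)\le\kappa f$. □

## 5. Hardness of Turing Kernelization

A *polynomial Turing kernel* decides a problem in polynomial time, using oracle queries whose length is polynomial in the parameter. A *polynomial parameter transformation* is a polynomial-time many-one reduction that increases the parameter at most polynomially. The class WK[1] is closed under these transformations, and Clique parameterized by $s\log N$ is complete for it. If one WK[1]-hard problem has a polynomial Turing kernel, then all problems in WK[1] have one [7].

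**Theorem 4.** *For every fixed rational number $0<\mu<1$, μ-Clique is WK[1]-complete for each of the parameters Δ and $h$. Densest $k$-Subgraph on cubic graphs is WK[1]-complete for the parameter $k$.*

*Proof.* Lemma 6 produces instances whose parameter is $O(s^4\log N)$, in polynomial time. So does the reduction to cubic graphs in the proof of Theorem 1. This proves hardness.

By Fact 1, it suffices to prove membership for Densest $k$-Subgraph parameterized by $k+h$.

Suppose first that $\log n\ge(k+h)^2$. Branch on the vertices of degree above $h$ as in the proof of Theorem 2. In each branch, apply Lemma 4 with $t=1$ and search for the resulting constant-size clique by brute force. This solves the instance in $2^h(h+2)^{O(k)}\cdot\mathrm{poly}(n)$ time, which is polynomial. We output a trivial instance with the same answer.

Otherwise, apply Lemma 4 with $t=k$. This takes polynomial time and yields a Clique instance with $s=O(k^2)$ and $\log N=O(\log n)=O((k+h)^2)$. □

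## 6. Outlook

Theorem 3 reduces the constants in the exponents, for all densities, to the two numbers $\kappa_\Delta$ and $\kappa_h$. We do not know whether they are equal, or whether their positivity follows from a standard hypothesis. It is also open whether the exact formula remains true when the degree of the polynomial is fixed. Our proof lets this degree grow when it guesses the set $Z_1$ in Lemma 7.

Our hard solutions contain many vertices of small degree. It would be useful to know how the complexity changes when every vertex of the μ-clique must have, say, $\sqrt\Delta$ neighbors inside it.

## Appendix A. Construction of the Gadget $Q$

We use two known results. First, a cubic graph of girth at least $2j$ can be constructed in $2^{O(j)}$ time; take Morgenstern's explicit graphs of logarithmic girth for $q=2$ [15]. Second, a graph with average degree $\bar d\ge2$ and girth at least $2j$ has at least $(\bar d-1)^{j-1}$ vertices [1].

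Put $j:=6+\lceil2\log(3r)\rceil$. Obtain $Q$ from a cubic graph of girth at least $2j$ by subdividing one edge. This takes $\mathrm{poly}(r)$ time.

Let $Y\subseteq V(Q)$ with $1\le|Y|\le3r$. We claim that $e(Y)\le\frac43|Y|-1$. This is clear if $Y$ induces a forest. Otherwise, $|Y|\ge2j\ge12$. Since $(3/2)^{j-1}>3r$, the average degree of $Q[Y]$ is below $5/2$. Hence $e(Y)<\frac54|Y|\le\frac43|Y|-1$, as claimed.

At most one vertex of $Y$ has degree two in $Q$. Therefore

$$
\partial_Q(Y)\ \ge\ 3|Y|-1-2e(Y)\ \ge\ |Y|/3+1,
$$

which is (2). □
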